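# Learning Unions of Translates of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is shown the rational points of a union of at most $n$ translates of a fixed rational polytope $P$. It may be asked to name the union, or to name each of the translates. Jain, Ng and Tay determined when the second task is possible if $P$ is a simplex. We ask how the two tasks depend on the shape of $P$. We show that the translates can be identified in the limit exactly when $n$ is at most the number of other translates needed to cover $P$. For every $P$, the union too ceases to be identifiable at some finite $n$. The two thresholds agree for a simplex, but in general they can be exponentially far apart: whenever $4\le a\le b$, some polytope of dimension $\lceil\log_2 b\rceil+5$ has threshold exactly $a$ for the translates and exactly $b$ for the union. This dimension is optimal up to an additive $O(\log\log b)$. Finally, the largest threshold for naming the translates in dimension $d$ lies between the largest illumination numbers of polytopes in dimensions $d-1$ and $d$, which are the subject of Hadwiger's covering conjecture.

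*Key words:* Inductive inference, Unions of languages, Translative covering, Illumination

## 1 Introduction

In Gold's model of learning [Gol67], the elements of a language are listed for a learner in an arbitrary order, and the conjectures of the learner must settle on a grammar for that language. When the data come from several languages at once, two goals are possible. The learner may aim at a grammar for the union, as in [Wri89,SA00]. It may also aim at a grammar for each component. Jain, Ng and Tay [JNT07] introduced the second goal under the name of *discerning* identification. An intermediate goal was later studied in [JK07].

The main natural example in [JNT07] is geometric. For a simplex in dimension $d$, unions of up to $d+1$ translates can be discerningly identified, and unions of up to $d+2$ translates cannot. To obtain a class for which the union itself becomes unlearnable at this point, [JNT07] attaches recursively enumerable sets to the simplexes. This raises a question. Which property of the shape decides how many of its translates can be told apart, and does the same property decide when their union can be learned?

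In this paper we answer this question for rational polytopes. Let $t(P)$ be the least number of translates of $P$, all different from $P$, which cover $P$. This number was studied by Lassak, Martini and Spirova [LMS14]. A union of $t(P)+1$ translates can hide one of its members, so $t(P)$ is an obvious upper bound for discerning identification. We show that this bound is always attained (Theorem 11).

We then turn to learners which name only the union. For a simplex they do no better, so the sets attached in [JNT07] are not needed (Corollary 17). For every polytope they fail on unions of $I(P)+2d$ translates, where $I(P)$ is the illumination number (Theorem 18). These negative results hold for noncomputable learners as well.

The number $t(P)$ does not, however, control the learning of the union. Every pair $4\le a\le b$ occurs as the pair of thresholds of a polytope of nearly the least possible dimension (Theorem 23). For example, in each dimension $d\ge7$ there is a polytope for which five translates cannot be discerned, although all unions of $2^{d-5}$ translates can be identified. Along the way we show that maximizing the discerning threshold is, up to a shift of one dimension, Hadwiger's covering problem for polytopes (Corollary 22). The construction for this step adapts the perturbation of the cube used by Gerencsér and Harangi [GH19] to build acute sets.

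We know of no earlier determination of these thresholds for other shapes than the simplex. Two matters are left open. For a general polytope we bound the threshold for the union, but give no formula for it. Also, we do not determine which pairs of thresholds with $a=3$ occur.

## 2 Notation and Preliminaries

$N$, $\mathbb Q$ and $\mathbb R$ denote the natural, rational and real numbers. The cardinality of $S$ is $card(S)$. For $A,X\subseteq\mathbb R^d$, let $A+X=\{a+x\mid a\in A,\ x\in X\}$. We write $a+X$ and $X-a$ for translates, and $\setminus$ for set difference. The interior and convex hull of $X$ are $\operatorname{int}X$ and $\operatorname{conv}X$. The open ball of radius $\rho$ about $p$ is $Ball(p,\rho)$.

A *convex body* is a compact convex subset of $\mathbb R^d$, $d\ge1$, with nonempty interior. A *polytope* is a convex body which is the convex hull of finitely many points. The set of vertices of a polytope $P$ is $V(P)$, and $P$ is *rational* if $V(P)\subseteq\mathbb Q^d$. We often use the following fact about a convex body $K$.

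> (W) Suppose $y$ is a convex combination of points of $K$ in which $x$ has weight at least $\delta>0$. If $x+v\in K$, then $y+\delta v\in K$. If $x+v\in\operatorname{int}K$, then $y+\delta v\in\operatorname{int}K$.

To see this, move weight $\delta$ from $x$ to $x+v$.

**Definition 1** [Gol67] A *text* for $L\subseteq N$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$. The set of numbers occurring in a sequence $\sigma$ is $content(\sigma)$. A *learner* is a computable map from finite sequences to conjectures. It **TxtEx**-*identifies* $L$ if, on every text for $L$, its conjectures converge to a single grammar for $L$.

Suppose $M$ **TxtEx**-identifies $L$. Then there is a *locking sequence* $\sigma$: one has $content(\sigma)\subseteq L$, and $M(\sigma\tau)=M(\sigma)$ is a grammar for $L$ whenever $content(\tau)\subseteq L$. This holds even if $M$ is not computable [BB75,JORS99].

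**Definition 2** [JNT07] Let $\mathcal L$ be a class of languages and let $n\ge1$. Consider a learner which receives a text for $\bigcup\mathcal L'$, where $\mathcal L'\subseteq\mathcal L$ and $card(\mathcal L')\le n$.

(a) $\mathcal L\in\mathbf U^n\mathbf{TxtEx}$ if some learner always converges to a grammar for $\bigcup\mathcal L'$.

(b) $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$ if some learner always converges to a set of grammars, one for each member of $\mathcal L'$.

(c) $\mathcal L\in\mathbf{WDU}^n\mathbf{TxtEx}$ if some learner always converges to a set of grammars, one for each member of some $\mathcal L''\subseteq\mathcal L$ with $card(\mathcal L'')\le n$ and $\bigcup\mathcal L''=\bigcup\mathcal L'$.

Clearly $\mathbf{DU}^n\mathbf{TxtEx}\subseteq\mathbf{WDU}^n\mathbf{TxtEx}\subseteq\mathbf U^n\mathbf{TxtEx}$. The last two criteria agree on uniformly decidable families [JNT07, Proposition 14], and all the classes below are of this kind.

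## 3 Identification of Unions of Translates

Fix an effective bijection from $\mathbb Q^d$ to $N$. For $X\subseteq\mathbb R^d$, let $Lang(X)$ be the set of codes of the rational points of $X$.

**Definition 3** Let $P\subseteq\mathbb R^d$ be a rational polytope.

(a) $TRANS(P)=\{Lang(a+P)\mid a\in\mathbb Q^d\}$.

(b) $du(P)=\sup\{n\mid TRANS(P)\in\mathbf{DU}^n\mathbf{TxtEx}\}$.

(c) $u(P)=\sup\{n\mid TRANS(P)\in\mathbf U^n\mathbf{TxtEx}\}$.

Each criterion holds for all $n$ up to its threshold, and $du(P)\le u(P)$. Invertible rational affine maps preserve both thresholds.

Let $A,B\subseteq\mathbb Q^d$ be finite. Rational points are dense in $A+P$, and $B+P$ is closed. Hence $Lang(A+P)\subseteq Lang(B+P)$ iff $A+P\subseteq B+P$. This inclusion is decidable, being a sentence of linear arithmetic over the reals. We let learners output a finite set $B$ in place of grammars for the languages $Lang(b+P)$, $b\in B$.

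Let $\Delta_d=\{y\in\mathbb R^d\mid y_i\ge0,\ \sum_i y_i\le1\}$. The class $TRANSIM_{d+1}$ of [JNT07] consists of the languages $Lang(a+\Delta_d)$ where $a$ has nonnegative rational coordinates.

**Theorem 4** [JNT07, Proposition 41] *For $n\ge2$, $TRANSIM_n\in\mathbf{DU}^n\mathbf{TxtEx}\setminus\mathbf{DU}^{n+1}\mathbf{TxtEx}$.*

We shall compare the thresholds with two geometric quantities.

**Definition 5** Let $K\subseteq\mathbb R^d$ be a convex body.

(a) [LMS14] $t(K)$ is the least cardinality of a set $C\subseteq\mathbb R^d\setminus\{0\}$ with $K\subseteq C+K$.

(b) A vector $v$ *illuminates* $y\in K$ if $y+\delta v\in\operatorname{int}K$ for some $\delta>0$. The *illumination number* $I(K)$ is the least number of vectors which together illuminate the boundary of $K$.

For a polytope it suffices, by (W), to illuminate the vertices. The cube $[0,1]^d$ has illumination number $2^d$, since no vector illuminates two of its vertices. Hadwiger's conjecture asserts that $I(K)\le2^d$ always; see the survey [BK18]. We use the following recent bound.

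**Theorem 6** [Gor26, Theorem 2] *As $d\to\infty$, all convex bodies $K\subseteq\mathbb R^d$ satisfy $I(K)\le 2^d(d\log d+d\log\log d+O(d))$, with an absolute implied constant.*

For a vertex $x$ of a polytope $P$, let $cone(x)=\{\lambda(y-x)\mid y\in P,\ \lambda\ge0\}$. This is a convex polyhedral cone which contains no line. We say that $v$ *serves* $x$ if $v\in cone(x)$ and $v\ne0$. The next lemma is a form of the usual correspondence between covering and illumination; compare [LMS14].

**Lemma 7** *For a rational polytope $P$, $t(P)$ is the least number of vectors which together serve all vertices of $P$. Moreover, the minimum in Definition 5(a) is attained by a set of rational vectors.*

**Proof.** If $0\notin C$ and $P\subseteq C+P$, then the vectors $-c$, $c\in C$, serve all vertices.

Conversely, suppose $v_1,\dots,v_r$ serve all vertices. Assign each vertex to a vector which serves it. The cones of the vertices assigned to $v_i$ meet in a nonzero rational polyhedral cone, so we may take $v_i$ rational. After shortening $v_i$, we have $x+v_i\in P$ for each vertex $x$ assigned to it. Let $\delta=1/card(V(P))$. By (W), each $y\in P$ satisfies $y+\delta v_i\in P$ for some $i$. Thus the translates $P-\delta v_i$ cover $P$. ∎

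In particular $t(P)\le I(P)$. Also $t(P)\ge2$, as $v$ does not serve a vertex which maximizes $v\cdot x$.

## 4 Characterization of Discerning Identification

We first describe the positions at which a translate can be hidden by a given set of translates.

**Definition 8** Let $P\subseteq\mathbb R^d$ be a rational polytope.

(a) For finite $C\subseteq\mathbb R^d$, let $Enc(C)=\bigcap_{x\in V(P)}(C+cone(x))$. Its points are said to be *enclosed* by $C$.

(b) $s(P)$ is the least cardinality of a finite set $C$ for which $Enc(C)$ is infinite.

A point $p\notin C$ is enclosed by $C$ iff the vectors $p-c$, $c\in C$, serve all vertices. By Lemma 7,
$$card(C)<t(P)\ \Rightarrow\ Enc(C)=C. \tag{1}$$
If $v_1,\dots,v_r$ illuminate the vertices, then $\{-v_1,\dots,-v_r\}$ encloses a neighborhood of $0$. Thus $t(P)\le s(P)\le I(P)$.

The point of the following lemma is that only the translates *common* to two unions are needed to enclose the others.

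**Lemma 9** *Let $A,B$ be finite sets with $A+V(P)\subseteq B+P$ and $B+V(P)\subseteq A+P$. Then $A\cup B\subseteq Enc(A\cap B)$.*

**Proof.** Fix $p\in A\cup B$ and $x\in V(P)$. Write $c\preceq c'$ if $c'-c\in cone(x)$. This is a partial order, since the cone is convex and contains no line. Choose a minimal element $c$ of $A\cup B$ with $c\preceq p$.

Suppose $c\in A$. Then $c+x\in c'+P$ for some $c'\in B$. Hence $c-c'\in P-x$, and so $c'\preceq c$. By minimality, $c=c'\in B$. Symmetrically, $c\in B$ implies $c\in A$. Thus $c\in A\cap B$ and $p\in c+cone(x)$. ∎

The learner below uses the test on vertices from [JNT07], together with a choice of a minimal union.

**Theorem 10** *If $n\le s(P)$, then $TRANS(P)\in\mathbf{WDU}^n\mathbf{TxtEx}$. In particular, $u(P)\ge s(P)$.*

**Proof.** Fix an effective enumeration of the finite subsets of $\mathbb Q^d$. Define $M$ as follows.

> $M(\sigma)$:
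>
> 1. Let $S$ be the set of points coded in $content(\sigma)$.
> 2. Call $B$ a *candidate* if $card(B)\le n$ and $B+V(P)\subseteq S\subseteq B+P$.
> 3. If there is no candidate, output $\emptyset$. Otherwise output the first candidate $B$ such that no candidate $B'$ has $B'+P\subsetneq B+P$.
>
> End

For any vertex $x$, all candidates are subsets of the finite set $S-x$. Hence $M$ is computable.

Consider a text for $Lang(A+P)$, where $card(A)\le n$. From some stage on, $A+V(P)\subseteq S$. Every candidate $B$ at such a stage satisfies the hypothesis of Lemma 9. If $B\not\subseteq A$, then $card(A\cap B)<n$. So in all cases
$$B\ \subseteq\ A\cup\bigcup\{Enc(C)\mid C\subseteq A,\ card(C)<n\}.$$
The right side is finite, since $n\le s(P)$. Thus only finitely many sets are ever candidates after this stage.

For a fixed $B$, the truth value of $B+V(P)\subseteq S\subseteq B+P$ is eventually that of $B+V(P)\subseteq A+P\subseteq B+P$. Therefore the list of candidates stabilizes. The final list contains $A$, and each $B$ on it has $A+P\subseteq B+P$. It follows that $M$ converges to a set $B$ with $B+P=A+P$. ∎

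**Theorem 11** *For every rational polytope $P$, $du(P)=t(P)$.*

**Proof.** Let $n=t(P)$. Suppose $A+P=B+P$, where $A$ and $B$ have at most $n$ elements each. If $A\ne B$, then $card(A\cap B)<n$. Lemma 9 and (1) then give $A\cup B\subseteq A\cap B$, a contradiction. Thus $A=B$, and the learner of Theorem 10 names the actual translates.

By Lemma 7, there is $C\subseteq\mathbb Q^d\setminus\{0\}$ with $card(C)=n$ and $P\subseteq C+P$. The sets $C$ and $C\cup\{0\}$ give different families of languages with the same union. On a text for this union no learner can be correct for both. Hence $du(P)<n+1$. ∎

The uniqueness part of this proof does not depend on $P$ being a polytope.

**Proposition 12** *Let $K\subseteq\mathbb R^d$ be a convex body. If $A\ne B$ are finite and $A+K=B+K$, then $card(A\cap B)\ge t(K)$.*

**Proof.** Let $m=card(A\cup B)$, and fix $b_0$ lying in exactly one of $A,B$. Let $x$ be an extreme point of $K$. As long as $b_j\notin A\cap B$, choose $b_{j+1}$ in that one of $A,B$ which does not contain $b_j$, so that
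$$y_j=x+b_j-b_{j+1}\in K.$$
Note that $y_j\neq x$. If $b_i=b_j$ with $i<j$, then $x$ is the average of $y_i,\dots,y_{j-1}$, which is impossible. So the sequence ends at some $c=b_k\in A\cap B$ with $1\le k\le m$. Averaging $y_0,\dots,y_{k-1}$ gives $x+(b_0-c)/k\in K$, and hence $x+(b_0-c)/m\in K$.

Every point of $K$ is a convex combination of at most $d+1$ extreme points. By (W), the translates of $K$ by the nonzero vectors $(c-b_0)/(m(d+1))$, $c\in A\cap B$, cover $K$. ∎

## 5 Unions That Cannot Be Identified

All our negative results come from a translate which slides inside a union and opens an arbitrarily small hole. We use the following standard consequence of locking sequences.

**Lemma 13** *Let $A,B_1,B_2,\ldots\subseteq\mathbb Q^d$ have at most $n$ elements each. Suppose that $B_k+P\subsetneq A+P$ for all $k$, and that each point of $A+P$ lies in $B_k+P$ for all but finitely many $k$. Then no learner, computable or not, **TxtEx**-identifies $Lang(A+P)$ and all the $Lang(B_k+P)$. In particular, $u(P)<n$.*

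**Proof.** Take a locking sequence $\sigma$ for $Lang(A+P)$. For large $k$, $\sigma$ extends to a text for $Lang(B_k+P)$. On this text the learner converges to a grammar for the wrong language. ∎

### 5.1 Sliding Along a Line

Write points of $\mathbb R^d$ as $(y,h)$ with $y\in\mathbb R^{d-1}$, and call the last coordinate direction vertical. Write the rational polytope $P$ as
$$P=\{(y,h)\mid y\in G,\ f(y)\le h\le g(y)\},$$
where $G$ is its projection to $\mathbb R^{d-1}$.

**Lemma 14** *Let $C\subseteq\mathbb Q^d$ be finite. Let $Y$ be the set of $y\in G$ such that the vertical line over $y$ misses $C+P$. Suppose that*

*(a) $Y\ne\emptyset$ and $\lambda=\inf_{y\in Y}(g(y)-f(y))>0$, and*

*(b) there is $\epsilon>0$ such that $\{y\}\times[f(y),g(y)+\epsilon]\subseteq C+P$ for all $y\in G\setminus Y$.*

*Then $u(P)\le card(C)+2$.*

**Proof.** The set $Y$ is a Boolean combination of rational polyhedra, and $g-f$ is a minimum of finitely many rational affine functions. So $\lambda$ is rational. We may take $\epsilon$ rational and less than $\lambda$. Let $e$ be the vertical unit vector. For $0\le\theta<\epsilon$, let
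$$A_\theta=C\cup\{-\lambda e,\ \theta e,\ \epsilon e\}.$$
Over a point $y\notin Y$, the section of $A_\theta+P$ does not depend on $\theta$, by (b). Over $y\in Y$ the section is
$$[f(y)-\lambda,\ g(y)+\epsilon]\ \setminus\ \big(g(y)-\lambda,\ f(y)+\theta\big).$$
The omitted open interval is nonempty iff $g(y)-f(y)<\lambda+\theta$. For $\theta=0$ this never happens, and for each $\theta>0$ it happens for some $y\in Y$. The omitted interval lies in $(f(y),f(y)+\theta)$, so no point remains omitted as $\theta\to0$. Now apply Lemma 13 with $A=A_0$ and $B_k=A_{\epsilon/(k+1)}$. ∎

**Corollary 15** *If $du(P)=2$, then $u(P)=2$.*

**Proof.** By Theorem 11 and Lemma 7, $P\subseteq\{c_1,c_2\}+P$ for some nonzero rational $c_1,c_2$. These vectors have opposite directions. Otherwise some linear function is positive on both, and a point of $P$ minimizing it is not covered.

After a change of coordinates, $c_1=\gamma_1e$ and $c_2=-\gamma_2e$ with $\gamma_1,\gamma_2>0$. Each point $(y,f(y))$ must lie in $c_2+P$, so $g-f\ge\gamma_2$ on $G$. Apply Lemma 14 with $C=\emptyset$. ∎

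**Corollary 16** *Let $G$ be a rational polytope, let $\alpha$ be a nonzero rational affine function which is nonnegative on $G$, and let*
$$P=\{(y,h)\mid y\in G,\ 0\le h\le\alpha(y)\}.$$
*Let $q_1,\dots,q_r$ be rational vectors along which $\alpha$ strictly increases. Suppose each $z\in V(G)$ with $\alpha(z)=0$ satisfies $z+q_i\in G$ for some $i$. Then $u(P)\le r+2$.*

**Proof.** Let $\delta=1/(2\,card(V(G)))$ and $C=\{(-\delta q_i,0)\mid 1\le i\le r\}$. In the notation of Lemma 14, $Y$ consists of those $y\in G$ with $y+\delta q_i\notin G$ for all $i$.

If $y+\delta q_i\in G$, then $C+P$ contains $\{y\}\times[0,\alpha(y+\delta q_i)]$. This gives (b), as $\alpha(y+\delta q_i)-\alpha(y)$ is a positive constant.

The set $Y$ contains every maximizer of $\alpha$ on $G$. Let $\mu$ be the least positive value of $\alpha$ on $V(G)$. Suppose $y\in G$ and $\alpha(y)<\mu/2$, and write $y$ as a convex combination of vertices. Those with $\alpha=0$ carry more than half the weight, so one of them has weight at least $\delta$. By (W), $y\notin Y$. This gives (a). ∎

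We can now strengthen Theorem 4.

**Corollary 17** *For all $d\ge1$, $du(\Delta_d)=u(\Delta_d)=d+1$. Moreover, $TRANSIM_n\in\mathbf{DU}^n\mathbf{TxtEx}\setminus\mathbf U^{n+1}\mathbf{TxtEx}$ for all $n\ge2$.*

**Proof.** A vector which serves a vertex of $\Delta_d$ can decrease only the barycentric coordinate of that vertex. A vector serving two vertices would thus decrease none, and would be zero. So $du(\Delta_d)=t(\Delta_d)=d+1$.

For $d=1$ the bound on $u$ is Corollary 15. For $d\ge2$, apply Corollary 16 with $G=\Delta_{d-1}$, with $\alpha(y)=1-\sum_iy_i$, and with the $d-1$ negative unit vectors as the $q_i$.

The sets $A_\theta$ used in these proofs lie in a bounded region. One rational translation moves them all into the nonnegative orthant. So the negative result holds for the subclass $TRANSIM_{d+1}$ too. ∎

### 5.2 A Bound for All Polytopes

**Theorem 18** *For every rational polytope $P\subseteq\mathbb R^d$, $u(P)<I(P)+2d$.*

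**Proof.** We shall cover a neighborhood of $P$ except for a small hole around one vertex.

Let $v_1,\dots,v_r$ illuminate the boundary of $P$, where $r=I(P)$. Let $X$ be the set of vertices illuminated by none of $v_2,\dots,v_r$. By minimality of $r$, $X\ne\emptyset$. Let $W_0=\operatorname{conv}X$. Since $v_1$ illuminates all of $X$, some translate of $W_0$ lies in $\operatorname{int}P$. Describe $P$ by rational inequalities $\nu\cdot y\le\beta$, one for each facet.

**Claim 19** *There are $p\in X$, a number $m\le2d$, facet inequalities $\nu_j\cdot y\le\beta_j$ and rational vectors $q_j$, for $1\le j\le m$, such that*

*(a) $p+q_j$ lies in the relative interior of the facet of $P$ on which $\nu_j\cdot y=\beta_j$,*

*(b) $W_0\setminus\{p\}\subseteq\bigcup_j(\operatorname{int}P-q_j)$, and*

*(c) no $y\ne0$ satisfies $\nu_j\cdot y\ge0$ for all $j$.*

**Proof.** Starting with $j=1$, suppose a face $W_{j-1}$ of $W_0$ is given and is not a single point. The set $Q=\{q\mid W_{j-1}+q\subseteq P\}$ is a rational polytope with nonempty interior. It is described by the inequalities
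$$\nu\cdot q\le\beta-\max_{y\in W_{j-1}}\nu\cdot y,$$
one for each facet of $P$. The facet normals of $Q$ span $\mathbb R^d$. So one of them, say $\nu_j$, is not constant on $W_{j-1}$. Choose a rational $q_j$ in the relative interior of that facet of $Q$. All the other inequalities are strict at $q_j$, because different facets of $P$ have different outer normal directions.

Let $W_j$ be the proper face of $W_{j-1}$ on which $\nu_j$ is maximal. Then $(W_{j-1}\setminus W_j)+q_j\subseteq\operatorname{int}P$, and $W_j+q_j$ lies in the relative interior of the facet of $P$ with normal $\nu_j$.

This process ends with $W_k=\{p\}$ for some $k\le d$, and $p\in X$. Now (b) holds, and (a) holds for $j\le k$. The normals $\nu_1,\dots,\nu_k$ are linearly independent, since $\nu_1,\dots,\nu_{j-1}$ are constant on $W_{j-1}$ and $\nu_j$ is not.

Extend them to a basis $\nu_1,\dots,\nu_d$ consisting of facet normals of $P$. As $P$ is bounded, every vector is a nonnegative combination of facet normals. By Carathéodory's theorem, at most $d$ of them suffice for $-(\nu_1+\dots+\nu_d)$. Appending these to the list gives (c). For $j>k$, choose any rational $q_j$ satisfying (a). □

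For $\eta>0$, let
$$H_\eta=\{y\mid \nu_j\cdot(y-p)>-\eta\text{ for }1\le j\le m\}.$$
By (c), $H_\eta$ is a bounded open neighborhood of $p$. It shrinks to $p$ as $\eta\to0$.

**Claim 20** *There is $\gamma>0$ with the following property. For all sufficiently small rational $\eta>0$, there is $C\subseteq\mathbb Q^d$ with $card(C)\le r-1+2d$ such that*
$$H_\eta\cap(C+P)=\emptyset\quad\text{and}\quad P+Ball(0,\gamma)\subseteq(C+P)\cup H_\eta.$$

**Proof.** By (a), there is $\rho>0$ such that, inside $Ball(p,2\rho)$, each $P-q_j$ agrees with the half-space $\nu_j\cdot(y-p)\le0$. Let
$$E=P\setminus\Big(Ball(p,\rho)\cup\bigcup_j(\operatorname{int}P-q_j)\Big).$$
This set is compact, and by (b) it misses $W_0$. By (W), each point of $E$ is therefore illuminated by one of $v_2,\dots,v_r$. The sets $P\cap(\operatorname{int}P-\delta v_i)$ are open in $P$ and grow as $\delta>0$ decreases. So for some $\delta>0$,
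$$E\subseteq\bigcup_{i\ge2}(\operatorname{int}P-\delta v_i).$$
By compactness, this inclusion survives small changes of the vectors $\delta v_i$. As $p\in X$, we have $p+\delta v_i\notin\operatorname{int}P$ for $i\ge2$. We can thus replace each $\delta v_i$ by a nearby rational vector $w_i$ with $p+w_i\notin P$.

The open sets $\operatorname{int}P-q_j$ and $\operatorname{int}P-w_i$ cover the compact set $P\setminus Ball(p,\rho)$. Choose $0<\gamma<\rho/2$ such that, for each $y$ in this compact set, $Ball(y,2\gamma)$ lies in one of them. Let
$$q_j'=q_j+\eta\,\nu_j/|\nu_j|^2,\qquad C=\{-q_1',\dots,-q_m',-w_2,\dots,-w_r\}.$$
Take $\eta$ so small that $|q_j'-q_j|<\gamma$ for all $j$, that $H_\eta\subseteq Ball(p,\rho)$, and that $H_\eta$ misses every $P-w_i$.

Inside $Ball(p,\rho+\gamma)$, each $P-q_j'$ agrees with the half-space $\nu_j\cdot(y-p)\le-\eta$. Hence $C+P$ misses $H_\eta$ and covers the rest of this ball. Any other point of $P+Ball(0,\gamma)$ is within distance $\gamma$ of $P\setminus Ball(p,\rho)$. It lies in $C+P$ by the choice of $\gamma$. □

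Choose a rational $w$ with $|w|<\gamma$ and $p\in w+\operatorname{int}P$. Fix $\eta$ and $C$ as in Claim 20, with $\eta$ so small that $H=H_\eta\subseteq w+P$. The condition $H\subseteq\tau w+P$ is a finite system of weak rational linear inequalities in $\tau$. It holds at $\tau=1$. It fails at $\tau=0$, since $H$ is a neighborhood of a vertex of $P$. Let $\tau^*>0$ be its least solution, which is rational.

Take rationals $0\le\tau_k<\tau^*$ converging to $\tau^*$, and let
$$A=C\cup\{\tau^*w\},\qquad B_k=C\cup\{\tau_kw\}.$$
By Claim 20, $A+P=(C+P)\cup H$, and this set contains $B_k+P$. The inclusion is proper, since $B_k+P$ misses a point of $H$. As $H$ is open, each of its points is interior to $\tau^*w+P$, and so lies in $\tau_kw+P$ for all large $k$. Lemma 13 now gives $u(P)<r+2d$. ∎

## 6 Thresholds and Dimension

For an individual polytope, $t$ can be far below $I$. The cube has $t=2$ and $I=2^d$. We next show that one extra dimension suffices to remove this difference. Gerencsér and Harangi [GH19] move the vertices of a cube inward and upward, one at a time, and add an apex. We apply the same motion to an arbitrary polytope. In place of angles, we keep track of linear dependencies among normal vectors.

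**Theorem 21** *Let $K\subseteq\mathbb R^d$ be a polytope with $m$ vertices. There is a rational polytope $P\subseteq\mathbb R^{d+1}$ with $m+1$ vertices such that $t(P)\ge I(K)+1$.*

**Proof.** Let $z_1,\dots,z_m$ be the vertices of $K$, and fix $o\in\operatorname{int}K$. Call a nonempty $S\subseteq\{1,\dots,m\}$ *balanced* if there are nonzero vectors $\mu_i$, $i\in S$, with sum zero, such that $z_i$ maximizes $\mu_i\cdot y$ on $K$. A balanced set has at least two elements.

Suppose no vector illuminates all the $z_i$ with $i\in S'$. Then $S'$ contains a balanced set. Indeed, $v$ illuminates $z_i$ iff $\nu\cdot v<0$ for the outer normal $\nu$ of each facet through $z_i$. By Gordan's theorem, a nontrivial nonnegative combination of these normals, taken over all $i\in S'$, is zero. Let $\mu_i$ be the part of the combination belonging to $z_i$. If this part has a positive coefficient, then $\mu_i\cdot(o-z_i)<0$, so $\mu_i\ne0$. The indices of these parts form a balanced set.

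Now consider points $x_0,\dots,x_m\in\mathbb R^{d+1}$. Say that $\nu$ *exposes* $i$ if $\nu\cdot x_i>\nu\cdot x_j$ for all $j\ne i$. Call a nonempty $S\subseteq\{0,\dots,m\}$ *blocked* if there are vectors $\nu_i$, $i\in S$, with sum zero, such that $\nu_i$ exposes $i$. Both properties survive small motions of the points. If $S$ is blocked, then no vector $v$ serves all the vertices $x_i$, $i\in S$, of $\operatorname{conv}\{x_0,\dots,x_m\}$. For such a $v$ would have $\nu_i\cdot v<0$ for all $i\in S$.

Start with $x_0=(o,1)$ and $x_i=(z_i,0)$ for $i\ge1$. Suppose $z_i$ is the only maximizer of $\mu\cdot y$ on $K$. For large $L$, the vector $(\mu,-L)$ exposes $i$ and its negative exposes $0$. Thus every pair $\{0,i\}$ is blocked, and every index is exposed.

For $k=1,\dots,m$ in turn, move $x_k$ to
$$x_k=(z_k+\delta^3(o-z_k),\ \delta).$$
Here $\delta\in(0,1)$ is chosen anew at each step. It is taken so small that all blocked sets stay blocked and the points still span $\mathbb R^{d+1}$ affinely. We claim that, for small enough $\delta$, each balanced $S$ with $\min(S)=k$ becomes blocked.

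Let $\mu_i$ witness that $S$ is balanced, and pick $l\in S\setminus\{k\}$. Put
$$\nu_k=(\mu_k,\delta),\qquad \nu_l=(\mu_l,-\delta),\qquad \nu_i=(\mu_i,0)\ \text{ for the other } i\in S.$$
These vectors have sum zero. For small $\delta$ the following hold.

(i) If $j<k$ and $i\in S$, then $\nu_i\cdot x_i>\nu_i\cdot x_j$. This is because $x_j$ does not depend on $\delta$ and projects into $\operatorname{int}K$, so the inequality is strict at $\delta=0$.

(ii) If $j>k$, then $\nu_k\cdot x_k=\mu_k\cdot z_k+\delta^2+O(\delta^3)>\mu_k\cdot z_k\ge\nu_k\cdot x_j$.

(iii) If $j\ge k$ and $i\in S\setminus\{k\}$, then $\nu_i\cdot x_j\le\mu_i\cdot z_i=\nu_i\cdot x_i$. This is because $x_j$ projects into $K$, its last coordinate is nonnegative, and that of $\nu_i$ is nonpositive.

Thus $\nu_k$ exposes $k$. For each $i\in S\setminus\{k\}$, take a vector $\xi_i$ which exposes $i$. Add $\gamma\xi_i$ to $\nu_i$ and subtract it from $\nu_k$. For small $\gamma>0$, each resulting vector exposes its index, and the sum is still zero. This proves the claim.

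After the last step, move the points slightly to rational positions, and let $P$ be their convex hull. All balanced sets and all pairs $\{0,i\}$ are blocked. Suppose $r$ vectors serve the vertices of $P$. A vector which serves $x_0$ serves no other vertex. The indices served by any other vector include no balanced set, so the corresponding vertices of $K$ can be illuminated by a single vector. Hence $I(K)\le r-1$, and Lemma 7 completes the proof. ∎

Let $I_d$ be the maximum of $I(K)$ over polytopes $K\subseteq\mathbb R^d$. Let $D_d$ and $U_d$ be the maxima of $du(P)$ and $u(P)$ over rational polytopes $P\subseteq\mathbb R^d$.

**Corollary 22** *For all $d\ge2$,*
$$I_{d-1}<D_d\le I_d\qquad\text{and}\qquad D_d\le U_d<I_d+2d.$$
*In particular, $2^{d-1}<D_d\le U_d=O(2^d\,d\log d)$.*

**Proof.** The displayed bounds follow from Theorems 11, 18 and 21, and from $t(P)\le I(P)$. The last statement follows by using the cube and Theorem 6. ∎

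## 7 Hierarchy Results

We now show that the two thresholds can be prescribed independently. The idea is to force an enclosed translate to lie on two nonparallel lines through the translates which enclose it. Such a translate may be hidden, but it cannot slide.

**Theorem 23** *For all integers $4\le a\le b$, there is a rational polytope $P$ of dimension $\lceil\log_2b\rceil+5$ with $du(P)=a$ and $u(P)=b$.*

**Proof.** Let $k=\lceil\log_2b\rceil+2$. Apply Theorem 21 to $[0,1]^{k-1}$. We obtain a rational polytope $\Gamma\subseteq\mathbb R^k$ with $2^{k-1}+1\ge2b+1$ vertices, and $t(\Gamma)$ equals the number of vertices. Thus no vector serves two vertices of $\Gamma$. (This special case is the result on strictly antipodal sets in [GH19].)

Let $m=b-a+2\ge2$. Partition $V(\Gamma)$ into sets $Z_0,Z_1,Z_2$ and one vertex $z_*$, where
$$card(Z_0)=a-4,\qquad card(Z_1)=m,\qquad card(Z_2)\ge b.$$
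For each vertex $z$, define $G_z\subseteq\mathbb R^2$ by
$$G_z=\begin{cases}\{(0,0)\},&\text{if }z\in Z_0;\\ [0,1]\times\{0\},&\text{if }z\in Z_1;\\ \{(0,1)\},&\text{if }z\in Z_2;\\ [0,1]\times[1,2],&\text{if }z=z_*.\end{cases}$$
Let $G=\operatorname{conv}\bigcup_z(\{z\}\times G_z)\subseteq\mathbb R^{k+2}$. It has nonempty interior, because $\Gamma$ and $G_{z_*}$ do. Finally, let
$$P=\{(y,\xi,\alpha,h)\mid (y,\xi,\alpha)\in G,\ 0\le h\le\alpha\}\subseteq\mathbb R^{k+3}.$$

Let $\pi$ be the projection to the first $k$ coordinates, so that $\pi(P)=\Gamma$. Let $e_1$ and $e_2$ be the unit vectors of the coordinates $\xi$ and $h$. For $z\in V(\Gamma)$, let $F_z$ be the face $P\cap\pi^{-1}(z)$. Then $P$ is the convex hull of these faces, and the vertices of $P$ are exactly their vertices. Since $z$ is a vertex of $\Gamma$, the part of $G$ over $z$ is $\{z\}\times G_z$. Hence $F_z$ is a point for $z\in Z_0$, and is a unit segment parallel to $e_i$ for $z\in Z_i$, $i=1,2$. For $i=0,1,2$, call the vertices of the faces $F_z$, $z\in Z_i$, the vertices of *type* $i$.

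**Claim 24** *(a) No vector serves vertices of two different types.*

*(b) At least $a-4$ vectors are needed to serve the vertices of type $0$.*

*(c) For $i=1,2$, at least two vectors are needed to serve the vertices of type $i$. If no multiple of $e_i$ is used, then at least $card(Z_i)$ are needed.*

**Proof.** Suppose $v$ serves a vertex $x$ of $F_z$. If $\pi(v)\ne0$, then $\pi(v)$ serves $z$ in $\Gamma$. So $v$ serves no vertex of any other face $F_{z'}$.

If $\pi(v)=0$, then $x+\delta v\in F_z$ for small $\delta>0$. This is impossible for $z\in Z_0$. For $z\in Z_i$, $i=1,2$, it forces $v$ to be a multiple of $e_i$. Such a vector serves only one endpoint of each segment over $Z_i$. All parts of the claim follow, since $Z_1$ and $Z_2$ have at least two elements each. □

*We first show that $du(P)=a$.* By Claim 24, at least $(a-4)+2+2=a$ vectors are needed to serve all vertices. Conversely, $\pm e_1$ serve the vertices of type 1. The vectors $\pm e_2$ serve those of type 2 and those of $F_{z_*}$. One further vector for each vertex of type 0 suffices. Thus $t(P)=a$, and Theorem 11 applies.

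*We next show that $u(P)\ge b$.* Let $card(C)<b$ and $p\in Enc(C)\setminus C$. The vectors $p-c$, $c\in C$, serve all vertices. One of them is a multiple of $e_1$, since otherwise Claim 24 gives $card(C)\ge(a-4)+m+2=b$. One of them is a multiple of $e_2$, since otherwise $card(C)\ge card(Z_2)\ge b$. Hence
$$p\in(c+\mathbb Re_1)\cap(c'+\mathbb Re_2)$$
for some $c,c'\in C$. There are at most $card(C)^2$ such points. Thus $s(P)\ge b$, and Theorem 10 applies.

*Finally we show that $u(P)\le b$.* For each $z\in Z_0\cup Z_1$, let $q_z=(z_*-z,0,1)\in\mathbb Q^{k+2}$. The coordinate $\alpha$ strictly increases along $q_z$, and
$$(\{z\}\times G_z)+q_z\ \subseteq\ \{z_*\}\times G_{z_*}\ \subseteq\ G.$$
Every vertex of $G$ with $\alpha=0$ lies over $Z_0\cup Z_1$. There are $b-2$ vectors $q_z$, so Corollary 16 gives $u(P)\le b$. ∎

**Corollary 25** *(a) For each $d\ge7$, there is a rational polytope $P\subseteq\mathbb R^d$ with $du(P)=4$ and $u(P)=2^{d-5}$.*

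*(b) For $4\le a\le b$, the least dimension of a rational polytope with $du(P)=a$ and $u(P)=b$ lies between $\log_2b-O(\log\log b)$ and $\lceil\log_2b\rceil+5$.*

**Proof.** Part (a) and the upper bound in (b) are given by Theorem 23. The lower bound follows from $b\le U_d=O(2^d\,d\log d)$. ∎

Taking $a=b=n$ gives a class of translates in $\mathbf{DU}^n\mathbf{TxtEx}\setminus\mathbf U^{n+1}\mathbf{TxtEx}$ in dimension $\lceil\log_2n\rceil+5$. The simplex needs dimension $n-1$ for this.

Every rational polytope satisfies $2\le du(P)\le u(P)<\infty$. Corollary 15 and Theorem 23 thus determine all the possible pairs $(du(P),u(P))$ with $du(P)\ne3$. They are $(2,2)$ and the pairs $(a,b)$ with $4\le a\le b$. The triangle gives $(3,3)$. Which pairs $(3,b)$ with $b>3$ occur is left open.
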